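# Adaptive Regression on the Real Line: The Exact Price of Adaptation at Several Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function $f$ with rapidly decreasing Fourier transform is observed in Gaussian noise on an equidistant grid of the real line. Artiles and Levit (2003) showed that, under the loss $|\cdot|^p$, the price of not knowing the smoothness class is a factor $p\log s$ at a given point, where $s\to\infty$ is the optimal bandwidth. We determine to what extent the same $f$ can force this price at different points. For a new estimator, the prices at a fixed number of points $x_1<\dots<x_k$, at least $(\log s)/s$ apart, add up to at most $p\log s+2\sum\log(s(x_{m+1}-x_m))+o(\log s)$. To first order, these inequalities describe the unavoidable prices exactly. We also find the exact exponent of the measure of the set where the price exceeds $a\log s$, $0<a<p$. In a unit interval it is given by the sparse detection boundary; on the whole line, for a fixed class, it depends on the type of smoothness. In a unit interval, the set where the risk exceeds the non-adaptive minimax risk by a fixed factor greater than one has minimax measure of exact order $\sqrt{(\log s)/s}$. The lower bounds apply to all estimators that keep the parametric rate at $f=0$ uniformly in $x$, under a condition which every fixed class satisfies.

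**Keywords:** Adaptive Estimation, Minimax Lower Bounds, Exact Constants, Sparse Detection, Infinitely Differentiable Functions.

## 1 Introduction

It has been known since Lepski (1990) that a function of unknown smoothness cannot, in general, be estimated at a point as accurately as a function of known smoothness. The loss is logarithmic, and its exact constant has been found in several models. Such results concern one point at a time, and the least favourable function moves with the point. They do not say how much of an estimated curve must be affected.

We study this question in the model

$$y_\ell=f(\ell h)+\xi_\ell,\qquad \ell\in\mathbb Z, \tag{1}$$

where the $\xi_\ell$ are independent $\mathcal N(0,\sigma^2)$ variables, $\sigma$ is known and $h\to0$. The function $f$ belongs to a class $\mathcal A(\alpha)$, $\alpha=(\gamma,\beta,r)$, in which the Fourier transform decreases roughly like $e^{-|\gamma t|^r}$. Each class has an optimal bandwidth $s$ and a minimax variance $\sigma_h^2=\sigma^2hs/\pi$. For a fixed class, $s\asymp\log^{1/r}(1/h)$. Given $p>0$, we call

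$$\Pi(x)=\sigma_h^{-2}\big(\mathbf E_f|\tilde f_h(x)-f(x)|^p\big)^{2/p} \tag{2}$$

the *price* paid by an estimator $\tilde f_h$ at the point $x$.

Building on Lepski and Levit (1998), Artiles and Levit (2003) solved the problem for one point. When $\alpha$ is known, the minimax value of $\Pi(x)$ tends to $c_p=(\mathbf E|\xi|^p)^{2/p}$, where $\xi\sim\mathcal N(0,1)$. When the estimator must also keep the parametric rate on the smoothest classes, this value becomes $(p+o(1))\log s$. Their theorem therefore cannot be improved at any single point. However, their estimator may pay almost the full price on a set of measure bounded away from zero, for one and the same $f$ (Section 4.1). We show that most of this loss can be avoided, and find how much cannot.

We construct one estimator, which retains the one-point guarantees and has two further properties.

First, for any fixed number of points $x_1<\dots<x_k$ at least $(\log s)/s$ apart,

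$$\sum_{m=1}^k\Pi(x_m)\le p\log s+2\sum_{m=1}^{k-1}\log\big(s(x_{m+1}-x_m)\big)+o(\log s). \tag{3}$$

Conversely, prescribe the gaps as powers of $s$ and the prices as multiples of $\log s$. If these satisfy (3) strictly for every subset of the points, they can be forced on every adaptive estimator. For example, the price that can be forced simultaneously at $k$ separated points of $[0,1]$ is asymptotically

$$\min\Big(p,\;2+\frac{p-2}{k}\Big)\log s .$$

For $p>2$, the full price need never be paid at two such points.

Second, the set where a given price is paid is as small as possible. The table gives its minimax Lebesgue measure. Here $q$ and $a\in(0,p)$ are fixed, and the last line is for fixed $\alpha$ and $\sigma$.

| Region | Price at least | Measure |
|---|---|---|
| $[0,1]$ | $q<c_p$ | $\asymp1$ |
| $[0,1]$ | $q>c_p$ | $\asymp\sqrt{(\log s)/s}$ |
| $[0,1]$ | $a\log s$, $a\le1/2$ | $s^{-(1+a)/2+o(1)}$ |
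| $[0,1]$ | $a\log s$, $1/2\le a\le2$ | $s^{-1+(1-\sqrt{a/2})^2+o(1)}$ |
| $[0,1]$ | $a\log s$, $a\ge2$ | $s^{-1+o(1)}$ |
| $\mathbb R$ | $a\log s$ | $h^{-1+(a/p)^r+o(1)}$ |

Shrinking and expanding intervals are treated as well. In the lower bounds, "adaptive" means that the estimator has the parametric rate at $f=0$ uniformly in $x$. The classes may depend on $h$, and the lower bounds then require condition (5) below.

Exact constants at one point were obtained for other classes by Lepski and Spokoiny (1997) and Tsybakov (1998). The relation between pointwise and integrated risks was studied by Efromovich (1998), Cai (1999) and Cai, Low and Zhao (2007). The closest work is Cai and Low (2005). For Hölder classes they found, up to constants, the adaptive rate of the mean squared error averaged over a prescribed neighbourhood, and showed that the logarithm disappears once the neighbourhood is large enough. Through Markov's inequality, a bound of that kind makes the set where a logarithmic price is paid logarithmically small. It gives neither the powers of $s$ above nor (3). To our knowledge these results are new.

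Several ingredients are borrowed. The selection rule is a version of Lepski's method. The change of measure in the lower bounds goes back to Lepski (1990) and Brown and Low (1996). The exponents for $[0,1]$ come from the detection boundary of Ingster (1997) and Donoho and Jin (2004), and our exceedance tests are a continuous form of higher criticism. Calibrating a scan by the number of positions at each scale is familiar from Dümbgen and Spokoiny (2001).

Section 2 describes the model and Section 3 contains two lemmas. Section 4 gives the example, the upper bounds (Theorems 1 and 2) and the lower bounds (Theorems 3 and 4).

## 2 The Model

Write $\mathcal F[f](t)=\int e^{\mathbf itx}f(x)\,dx$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$.

**Definition 1** *For $\alpha=(\gamma,\beta,r)\in(0,\infty)^3$, the class $\mathcal A(\alpha)$ consists of the continuous real functions $f\in L^2(\mathbb R)$ with*
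$$\int\frac{\gamma}{\beta^2}\,e^{2|\gamma t|^r}|\mathcal F[f](t)|^2dt\le1 .$$

Throughout the paper,

$$\epsilon^2=\sigma^2h,\quad B=\frac{\beta^2}{\pi\gamma\epsilon^2},\quad s=\frac1\gamma\Big(\frac12\log B\Big)^{1/r},\quad \sigma_h^2=\frac{\epsilon^2s}{\pi},\quad L=\log s. \tag{4}$$

The parameter $\alpha$ ranges over a set $\mathcal K_h$, called a scale.

**Definition 2** *A scale is regular if, uniformly on $\mathcal K_h$, the parameter $r$ is bounded away from $0$ and $\infty$, $B\to\infty$ and $hs\to0$. A regular scale is pseudo-parametric (RPP) if $s$ is uniformly bounded, and non-parametric (RNP) if $s\to\infty$ uniformly.*

These include the corresponding scales of Artiles and Levit (2003). For the lower bounds we use the assumption of their Corollary 1, which can be written as

$$\inf_{\alpha\in\mathcal K_h}\frac{\log B}{\log s}\to\infty. \tag{5}$$

For fixed $\sigma$, every compact subset of $(0,\infty)^3$ is an RNP scale satisfying (5).

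All asymptotic relations refer to $h\to0$. They are uniform in $\alpha\in\mathcal K_h$, in $f\in\mathcal A(\alpha)$, and in the positions of points and intervals. Positive constants $c,C$ may depend on $p$ and on other quantities declared fixed. Estimators are jointly measurable in $x$ and the data.

**Definition 3** *An estimator belongs to $\mathcal F_p$ if $\sup_x\mathbf E_f|\tilde f_h(x)-f(x)|^p=O(\epsilon^p)$ on every RPP scale. It belongs to the larger class $\mathcal F_p^0$ if $\sup_x\mathbf E_0|\tilde f_h(x)|^p=O(\epsilon^p)$.*

These are the classes of Artiles and Levit (2003), with the bounds required uniformly in $x$. For an estimator with price (2) and an interval $Q$, put

$$\mathcal M(q,Q)=\sup_{f\in\mathcal A(\alpha)}\big|\{x\in Q:\Pi(x)\ge q\}\big|,$$

where $|\cdot|$ denotes Lebesgue measure.

We shall select among the kernel estimators

$$\hat f_{h,u}(x)=h\sum_\ell k_u(x-\ell h)\,y_\ell,\qquad k_u(x)=\frac{\sin ux}{\pi x},\qquad 0<u\le1/h .$$

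Their stochastic terms are $v_u=\hat f_{h,u}-\mathbf E_f\hat f_{h,u}$.

## 3 Auxiliary Results

If $g_1,g_2\in L^2$ have spectra in $[-1/h,1/h]$, the sampling theorem gives

$$h\sum_\ell g_1(\ell h)g_2(\ell h)=\int g_1g_2. \tag{6}$$

Consequently,

$$\mathbf{Cov}\big(v_u(x),v_{u'}(z)\big)=\epsilon^2k_{\min(u,u')}(x-z). \tag{7}$$

The fields $v_u$ are thus jointly stationary, have smooth paths, and have independent increments in $u$. The values of $v_u$ are independent on every lattice of step $\pi/u$. For $u<u'$, the values of $v_{u'}-v_u$ are independent on every lattice of step $2\pi/(u'-u)$.

The first lemma contains all that we need about the classes.

**Lemma 1** *Fix $0<\vartheta\le1$. On a regular scale, for small $h$ and $f\in\mathcal A(\alpha)$, the following hold.*

(a) *A real function $g$ with spectrum in $[-\vartheta s,\vartheta s]$ belongs to $\mathcal A(\alpha)$ if $2\|g\|^2\le\epsilon^2B^{1-\vartheta^r}$.*

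(b) *For $\vartheta s\le u\le1/h$, $\ \|\mathbf E_f\hat f_{h,u}-f\|^2\le5\epsilon^2B^{1-\vartheta^r}$.*

(c) *Uniformly in $s\le u\le1/h$, $\ \sup_x|\mathbf E_f\hat f_{h,u}(x)-f(x)|=o(\sigma_h)$.*

(d) *Let the event $A$ be determined by the fields $\hat f_{h,u'}-\hat f_{h,u}$, $s\le u<u'\le1/h$. If $\mathbf P_0(A)\le e^{-\chi}$ with $\chi\ge1$, then $\mathbf P_f(A)\le e^{-\chi+2\sqrt\chi}$.*

**Proof.** Part (a) follows from Parseval's formula, since $\beta^2/\gamma=\pi\epsilon^2B$ and $e^{2(\gamma\vartheta s)^r}=B^{\vartheta^r}$.

Put $g=f-f*k_{\vartheta s}$ and $\nu=r(\gamma\vartheta s)^r$, so that $\nu\to\infty$. The inequality $z^r-1\ge r\log z$ gives

$$\frac{\beta^2}{\gamma}e^{-2|\gamma t|^r}\le\pi\epsilon^2B^{1-\vartheta^r}\Big(\frac{\vartheta s}{|t|}\Big)^{2\nu},\qquad |t|\ge\vartheta s. \tag{8}$$

Hence both $\|g\|^2$ and $s^{-2}\|g'\|^2$ are at most $\epsilon^2B^{1-\vartheta^r}/2$. We have $|g(\ell h)|\le h^{-1}\int|g|+\int|g'|$, with the integrals taken over $[\ell h,(\ell+1)h]$. Therefore

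$$h\sum_\ell g^2(\ell h)\le(\|g\|+h\|g'\|)^2\le2\epsilon^2B^{1-\vartheta^r}. \tag{9}$$

By (6), for $u\ge\vartheta s$ the bias equals $g_u-g$, where $g_u=h\sum_\ell k_u(\cdot-\ell h)g(\ell h)$. Since $\|g_u\|^2\le h\sum g^2(\ell h)$, we obtain (b).

Now take $\vartheta=1$. By Poisson's formula, $\mathcal F[g_u]$ is the restriction to $[-u,u]$ of the $2\pi/h$-periodization of $\mathcal F[g]$. The bias is thus at most $\pi^{-1}\int|\mathcal F[g]|$. By (8) and the Cauchy–Schwarz inequality, this is at most $\sigma_h\sqrt{2/(2\nu-1)}$, which proves (c).

For (d), the event $A$ has the same probability under $f*k_s$ as under $0$. By (9), the likelihood ratio $\Lambda=d\mathbf P_f/d\mathbf P_{f*k_s}$ satisfies $\mathbf E_{f*k_s}\Lambda^\omega\le e^{\omega(\omega-1)}$ for $\omega\ge1$. Hölder's inequality gives $\mathbf P_f(A)\le e^{-\chi+\chi/\omega+\omega-1}$. Take $\omega=\sqrt\chi$. □

Under (5), for $\vartheta<1$, the quantity $B^{1-\vartheta^r}$ eventually exceeds every fixed power of $s$.

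We call a statistic $U$ *significant at level* $e^{-\chi}$ if it exceeds the critical value $\inf\{c:\mathbf P_0(U>c)\le e^{-\chi}\}$. For $t>0$ put $G_t(b)=\mathbf P(|b+\xi|>t)$. This function increases strictly with $|b|$, and $G_t(0)\le e^{-t^2/2}$.

**Lemma 2** *Let $0<u<u'\le1/h$ and $\lambda=2\pi/(u'-u)$. Let $Z$ be the field $\hat f_{h,u'}-\hat f_{h,u}$ divided by its standard deviation, and let $\bar Z=\mathbf E_fZ$. For a bounded interval $Q$ put $U=|\{z\in Q:|Z(z)|>t\}|$. There is an absolute constant $C_1$ such that, for $\chi\ge1$, the inequality*

$$\int_Q\big(G_t(\bar Z(z))-G_t(0)\big)\,dz>C_1\Big(\sqrt{\chi\lambda|Q|}\,e^{-t^2/4}+\chi\lambda\Big) \tag{10}$$

*implies that $U$ is significant at level $e^{-\chi}$ with $\mathbf P_f$-probability at least $1-e^{-\chi}$.*

**Proof.** Write $U=\int_0^\lambda N_z\,dz$, where $N_z$ counts the exceedances on $(z+\lambda\mathbb Z)\cap Q$. Each $N_z$ is a sum of independent indicators. By Bernstein's inequality, the $L^\chi$-norm of $N_z-\mathbf EN_z$ is at most $C(\sqrt{\chi\mathbf EN_z}+\chi)$. The inequalities of Minkowski, Jensen and Markov then give, for any regression function,

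$$\mathbf P\big(|U-\mathbf EU|>C_0(\sqrt{\chi\lambda\,\mathbf EU}+\chi\lambda)\big)\le e^{-\chi}.$$

Denote the left side of (10) by $\Delta$ and the bracket on its right side by $\Gamma$. The critical value is at most $\mathbf E_0U+C_0\Gamma$. Since $\mathbf E_fU=\mathbf E_0U+\Delta$, with $\mathbf P_f$-probability at least $1-e^{-\chi}$ we have

$$U\ge\mathbf E_0U+\Delta-C_0(\Gamma+\sqrt{\Gamma\Delta}).$$

This exceeds the critical value if $\Delta>C_1\Gamma$ and $C_1$ is large enough. □

## 4 Adaptive Regression at Several Points

### 4.1 Selection at One Point: An Example

The estimator of Artiles and Levit (2003) uses the bandwidths $u_j=\exp(j^l)$, with $1/2<l<1$. It selects the smallest $i$ such that, for all $j>i$, the difference $\hat f_{h,u_j}(x)-\hat f_{h,u_i}(x)$ is within $\lambda_j$ standard deviations of zero. Here $\lambda_j^2\sim p\log u_j$.

Fix $\alpha$, $\sigma$ and numbers $0<a<a'<p\vartheta<p$. For a small fixed $\eta>0$ take

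$$f(z)=\sqrt{a'L}\,\sigma_h\cos(\vartheta sz)\,\frac{\sin\eta z}{\eta z}.$$

By Lemma 1(a), applied with a slightly larger $\vartheta$, we have $f\in\mathcal A(\alpha)$ for small $h$. The mean $f*k_u$ vanishes for $u<\vartheta s-\eta$. Since $\mathcal F[f]\ge0$, its absolute value never exceeds $f(0)$.

Take $i$ with $u_i\sim\sqrt s$. For each $j>i$, the mean of the difference is at most $1-c$ times its threshold in absolute value. So $i$ fails the comparison with probability at most $\sum_{j>i}e^{-c^2\lambda_j^2/2}=o(1)$. When $i$ passes, the estimate differs from $\hat f_{h,u_i}(x)$ by at most $\lambda_i\epsilon\sqrt{u_i}$. The estimate is therefore $o_P(\sigma_h)$, and $\Pi(x)\ge aL$ on a subset of $[0,1]$ whose measure is bounded away from zero.

Thus this estimator has $\mathcal M(aL,[0,1])\asymp1$ for every $a<p$. It overlooks an oscillation that is evident from the data as a whole.

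### 4.2 The Adaptive Estimator: Upper Bounds

For $a,\tau>0$ define

$$d(a,\tau)=\begin{cases}(\tau-a)/2,& a\le\tau/2,\\ \big(\sqrt\tau-\sqrt{a/2}\big)^2,&\tau/2\le a\le2\tau,\\ 0,&a\ge2\tau.\end{cases}$$

**Theorem 1** *For every $p>0$ there is an estimator $f_h^*\in\mathcal F_p$, depending only on $p$, $\sigma$ and $h$, with the following property. On every RNP scale and for every fixed $k\ge1$, inequality (3) holds uniformly over all $x_1<\dots<x_k$ with $x_{m+1}-x_m\ge L/s$.*

**Theorem 2** *Fix $0<a<p$, $\tau>0$ and $q>c_p$. On every RNP scale the same estimator satisfies the following bounds.*

(a) *If $|Q|=s^{\tau-1}$, then $\mathcal M(aL,Q)\le s^{d(a,\tau)-1+o(1)}$.*

(b) *Let $\alpha$, $\sigma$ and $0<\kappa\le\infty$ be fixed, and let $|Q|=h^{-\kappa}$, with $Q=\mathbb R$ if $\kappa=\infty$. Then*
$$\mathcal M(aL,Q)\le h^{-\min\{\kappa/2,\;1-(a/p)^r\}+o(1)}.$$

(c) *If $|Q|=1$, then $\mathcal M(q,Q)=O(\sqrt{L/s})$.*

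**The adaptive estimator.** Put $L_j=\sqrt j$ and $s_j=e^{L_j}$ for $1\le j\le I$, where $I$ is the largest index with $s_I\le1/h$. Write $\hat f_j$ and $v_j$ for $\hat f_{h,s_j}$ and $v_{s_j}$, and let

$$\sigma_j^2=\epsilon^2s_j/\pi,\qquad \chi_j=\tfrac p2L_j+L_j^{3/4}.$$

For $i<j\le I$ define

$$Z_{ij}=\frac{\hat f_j-\hat f_i}{(\sigma_j^2-\sigma_i^2)^{1/2}},\qquad D_{ij}=\max_{i\le l<j}\frac{|\hat f_j-\hat f_l|}{\sigma_j},\qquad U_{ijt}(Q)=\big|\{z\in Q:|Z_{ij}(z)|>t\}\big|.$$

Let $V_{ijkw}(x)$ be the supremum of $\sum_{m=1}^kD_{ij}^2(z_m)$ over all configurations $z_1<\dots<z_k$ that contain $x$ and satisfy

$$z_{m+1}-z_m\ge L_j/s_j,\qquad \sum_{m<k}\log\big(s_j(z_{m+1}-z_m)\big)\le w. \tag{11}$$

An empty supremum is zero.

The index $i$ is *rejected at $x$* if one of the following holds for some $i<j\le I$ and some integers $1\le t\le j$, $2\le k\le j$, $w\ge1$:

- **(T0)** $|\hat f_j(x)-\hat f_i(x)|>\sqrt{2\chi_j}\,\sigma_j$.
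- **(T1)** $U_{ijt}\big([\lfloor x\rfloor,\lfloor x\rfloor+1)\big)$ is significant at level $e^{-\chi_j}$.
- **(T2)** $D_{ij}(x)>L_j^{1/4}$, and $U_{ijt}\big([x-e^w/s_j,\,x+e^w/s_j]\big)$ is significant at level $w^{-2}e^{-\chi_j}$.
- **(T3)** $D_{ij}(x)>L_j^{1/4}$, and $V_{ijkw}(x)$ is significant at level $w^{-2}e^{-\chi_j}$.

By stationarity, the critical values do not depend on $x$. Let $\hat\imath=\hat\imath(x)$ be one plus the largest index rejected at $x$, with $\hat\imath=1$ if none is rejected. The estimator is

$$f_h^*(x)=\hat f_{\hat\imath(x)}(x).$$

Test (T0) is the usual comparison. It guarantees that

$$|f_h^*(x)-\hat f_j(x)|\le\sqrt{2\chi_j}\,\sigma_j\qquad\text{for } j\ge\hat\imath(x). \tag{12}$$

The other tests use evidence away from $x$. This is possible because the classes are defined globally, so high frequencies found anywhere rule out the smoother classes. A supporting point at distance about $g$ has to be sought among about $sg$ positions. This accounts for the terms $2\log(sg)$ in (3).

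In the proofs, $J$ is the smallest index with $s_J\ge s$, and

$$b_i(x)=\frac{\mathbf E_f\hat f_i(x)-f(x)}{\sigma_J},\qquad W(x)=\max_{i\le J}\frac{|v_i(x)|}{\sigma_J}.$$

Lemma 1(c) gives $b_i=o(1)$ uniformly in $i\ge J$. By Lévy's inequality, each moment of $W(x)$ is bounded.

On RNP scales, $s_J\sim s$, $J\sim L^2$ and $2\chi_J\sim pL$. There we also let $j_1$ be the smallest index with $s_{j_1}\ge s/L^2$, and put $\bar\imath=\max(\hat\imath,j_1)$. By (12),

$$|f_h^*(x)-\hat f_{\bar\imath}(x)|\le C\sigma_h/\sqrt L. \tag{13}$$

For $j_1\le i<j\le J$, the lattice step of $Z_{ij}$ satisfies

$$\lambda_{ij}:=\frac{2\pi}{s_j-s_i}\le\frac{CL^3}{s}. \tag{14}$$

**Lemma 3** *On a regular scale,*

$$\mathbf E_f\big[|f_h^*(x)-f(x)|^p;\ \hat\imath>J\big]=O(\epsilon^p). \tag{15}$$

*Moreover, $f_h^*\in\mathcal F_p$. On an RNP scale, $\Pi(x)\le(p+o(1))L$, and for every event $A$,*

$$\sigma_h^{-p}\,\mathbf E_f\big[|f_h^*(x)-f(x)|^p;\ A\big]\le CL^{p/2}\,\mathbf P_f(A)^{1/2}+o(1). \tag{16}$$

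**Proof.** If $\hat\imath=i>J$, then $i-1$ is rejected. Lemma 1(d) applies to each of the tests involved, so

$$\mathbf P_f(\hat\imath=i)\le C\sum_{j\ge i}j\,e^{-\chi_j+2\sqrt{\chi_j}}\sum_{w\ge1}w^{-2}e^{2\sqrt{2\log w}}\le Cs_i^{-p/2}e^{-L_i^{3/4}/2}.$$

On this event the error is at most $\sigma_i(1+|\xi|)$, where $\xi=v_i(x)/\sigma_i$. Separating the cases $|\xi|\le L_i$ and $|\xi|>L_i$, we bound the left side of (15) by

$$C\epsilon^p\sum_{i\ge1}\Big((1+L_i)^pe^{-L_i^{3/4}/2}+s_i^{p/2}e^{-L_i^2/4}\Big)=O(\epsilon^p).$$

On $\{\hat\imath\le J\}$, inequality (12) bounds the error by $\sigma_J(\sqrt{2\chi_J}+1+W(x))$. On RPP scales $J$ is bounded, so $f_h^*\in\mathcal F_p$. On RNP scales the same bound gives $\Pi(x)\le(p+o(1))L$ and, with the Cauchy–Schwarz inequality, (16). □

The next lemma shows that a high price is always due to a biased index which escapes rejection.

**Lemma 4** *Fix $0<a'<a$. There is $c>0$ such that the following holds on an RNP scale for small $h$. If $\Pi(x)\ge aL$, there is a non-random index $i(x)\in[j_1,J)$ with*

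$$|b_{i(x)}(x)|\ge\sqrt{a'L},\qquad \mathbf P_f\big(i(x)\text{ is not rejected at }x\big)\ge c .$$

**Proof.** Let $i$ be the largest index in $[j_1,J]$ with $|b_i(x)|\ge\sqrt{a'L}$, and put $i=j_1-1$ if there is none. Then $i<J$. On $\{i<\bar\imath\le J\}$ the error is at most $\sigma_J(\sqrt{a'L}+W(x)+1)$, by (13). Together with (15) and (16), this yields

$$a^{p/2}\le(a')^{p/2}+C\,\mathbf P_f(\bar\imath\le i)^{1/2}+o(1).$$

Hence $\mathbf P_f(\bar\imath\le i)\ge c$, and in particular $i\ge j_1$. On this event $i$ is not rejected. □

**Lemma 5** *On an RNP scale, for fixed $k\ge2$, $i<J$ and $w=O(L)$, the critical value of $V_{iJkw}(x)$ in (T3) is at most $pL+2w+o(L)$.*

**Proof.** We work under $\mathbf P_0$. Round the points of a configuration (11) down to the grid $x+(s_JL_J)^{-1}\mathbb Z$. Measured in grid steps, the rounded gaps are positive integers with product at most $R=(2L_J)^{k-1}e^w$. There are thus at most $kR(1+\log R)^{k-2}=e^{w+o(L)}$ rounded configurations, and they involve $s^{O(1)}$ grid cells.

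For $l<J$ let $Y_l=(v_J-v_l)/\sigma_J$. By (7), $\mathbf{Var}\,Y_l'\le s_J^2$. If $Y_l$ oscillates by more than $1$ in a cell, Jensen's inequality shows that the average of $\exp((Y_l')^2/4s_J^2)$ over the cell exceeds $e^{L_J^2/4}$. This has probability at most $\sqrt2\,e^{-L_J^2/4}$. So, outside an event of probability $e^{-cL^2}$, rounding changes $(\sum_mD_{iJ}^2(z_m))^{1/2}$ by at most $\sqrt k$ for every configuration.

Fix a rounded configuration and indices $l_1,\dots,l_k<J$. By (7), the Gaussian vector $(Y_{l_m}(z_m))_{m\le k}$ has variances at most $1$ and covariances $O(1/L)$. For $H=O(L)$, its squared norm therefore exceeds $H$ with probability at most $e^{-H/2+o(L)}$. Summing over the configurations and over at most $J^k$ choices of indices, we find for each fixed $\delta>0$ that

$$\mathbf P_0\big(V_{iJkw}(x)>pL+2w+\delta L\big)\le s^{-p/2-\delta/2+o(1)}.$$

This is eventually below the level $w^{-2}e^{-\chi_J}=s^{-p/2+o(1)}$. □

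**Proof of Theorem 1.** By Lemma 3 it remains to prove (3) for $k\ge2$. Suppose it fails. Since $\Pi\le(p+o(1))L$, there is a sequence of values of $h$, classes, functions and points along which

$$\frac{\Pi(x_m)}L\to a_m,\qquad \frac1L\sum_{m<k}\log\big(s(x_{m+1}-x_m)\big)\to\tau,\qquad \sum_ma_m>p+2\tau .$$

Let $S=\{m:a_m>0\}$. Choose $0<a_m'<a_m$ for $m\in S$ with $\sum_Sa_m'>p+2\tau$. Lemma 4 provides indices $i(x_m)$, $m\in S$. Let $i$ be the smallest of them, and let $x$ be a point to which it belongs. Since $i\le i(x_m)<J$ for every $m\in S$,

$$D_{iJ}(x_m)\ge\sqrt{a_m'L}-O_P(1),\qquad m\in S.$$

Because $L_J/s_J\le L/s$, the points $x_1,\dots,x_k$ satisfy (11) with $j=J$ and an integer $w=\tau L+o(L)$. Thus

$$V_{iJkw}(x)\ge\Big(\sum_Sa_m'-o_P(1)\Big)L .$$

By Lemma 5, test (T3) rejects $i$ at $x$ with probability tending to one. This contradicts Lemma 4. □

**Proof of Theorem 2.** (a) Fix $0<a'<a$, and put

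$$H=\sqrt{a'L}-1,\qquad Q_i=\{z\in Q:|b_i(z)|\ge\sqrt{a'L}\}.$$

On $Q_i$ the mean $\bar Z_{iJ}=\mathbf E_fZ_{iJ}$ is at least $H$ in absolute value.

Let $x\in Q$ satisfy $\Pi(x)\ge aL$, and take $i=i(x)$ from Lemma 4. Then $x\in Q_i$, and $D_{iJ}(x)>L_J^{1/4}$ with probability tending to one. For $w=\lceil\log(s_J|Q|)\rceil$, the window in (T2) contains $Q$ and has length at most $2e|Q|$. By Lemma 4, inequality (10) must fail for this window and every $t\le J$, with $\chi=\chi_J+2\log w=O(L)$. Using (14), we obtain

$$|Q_i|\le s^{-1+o(1)}\,\frac{\sqrt{s|Q|}\,e^{-t^2/4}+1}{G_t(H)-G_t(0)}. \tag{17}$$

So $\{x\in Q:\Pi(x)\ge aL\}$ is covered by at most $J=s^{o(1)}$ sets satisfying (17).

Take $t=\lceil\omega H\rceil$, where

$$\omega=\min\Big\{2,\max\big\{1,\sqrt{2\tau/a'}\big\}\Big\}. \tag{18}$$

The denominator in (17) is $s^{-(\omega-1)^2a'/2+o(1)}$. Checking the three cases shows that

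$$\Big(\frac\tau2-\frac{\omega^2a'}4\Big)_++\frac{(\omega-1)^2a'}2=d(a',\tau).$$

Letting $a'\uparrow a$ proves (a).

(b) For finite $\kappa$ we still have $\log w=O(L)$. Hence (17) applies, and $t=1$ gives the bound $h^{-\kappa/2+o(1)}$.

For the other bound fix $0<\vartheta<a/p$, and let $j_2$ be the smallest index with $s_{j_2}\ge\vartheta s$. Suppose that $|b_i(x)|\le1$ for all $j_2\le i\le J$. By (12), on $\{\hat\imath\le J\}$ the error is at most

$$\sqrt{2\chi_{j_2}}\,\sigma_{j_2}+\sigma_J(1+W(x)).$$

With (15), this gives $\Pi(x)\le(p\vartheta+o(1))L<aL$. By Lemma 1(b) and Chebyshev's inequality, the remaining points of $\mathbb R$ have measure at most $CJB^{1-\vartheta^r}/s=h^{-1+\vartheta^r+o(1)}$. Let $\vartheta\uparrow a/p$.

(c) It suffices to consider $Q=[n,n+1)$ with $n$ an integer. The tests (T1) are the same for all $x\in Q$. Let $\hat\jmath$ be defined like $\bar\imath$, but using these tests only. Thus $\hat\jmath$ does not depend on $x$. Fix a small $\eta>0$.

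*Step 1: the undetected bias.* Let $i_0$ be the smallest index in $[j_1,J]$ such that (10), with $\chi=\chi_j$, fails for $Z_{ij}$ on $Q$ whenever $i_0\le i<j\le J$ and $1\le t\le j$ is an integer. If $i_0>j_1$, Lemma 2 applies to a test of the index $i_0-1$. In either case,

$$\mathbf P_f(\hat\jmath<i_0)\le e^{-\chi_{j_1}}.$$

For $\eta\le H\le L$ and $t=\max(1,\lfloor H\rfloor)$, we have $G_t(H)-G_t(0)\ge c_\eta$ and $t\ge H/2$. Hence, for $i_0\le i<j\le J$,

$$\big|\{z\in Q:|\bar Z_{ij}(z)|\ge H\}\big|\le C_\eta\Big(\sqrt{L\lambda_{ij}}\,e^{-H^2/16}+L\lambda_{ij}\Big). \tag{19}$$

*Step 2: the other tests.* Let $\Omega_1$ be the set of $x\in Q$ at which $|\bar Z_{ij}(x)|\ge L^{1/4}/4$ for some such pair $i,j$. By (14) and (19), $|\Omega_1|=o(s^{-1/2})$.

Let $x\in Q\setminus\Omega_1$. Using Lemma 1(c) for the indices above $J$, we see that for all $i_0\le l<j\le I$ the mean of $(\hat f_j(x)-\hat f_l(x))/\sigma_j$ is at most $L_j^{1/4}/2$ in absolute value. Each of (T0), (T2) and (T3) requires $D_{ij}(x)>L_j^{1/4}$. So these tests reject an index $i\ge i_0$ with probability at most

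$$\sum_{j>j_1}j\,e^{-\sqrt{L_j}/8}\le e^{-c\sqrt L}.$$

If they do not, and if $\hat\jmath\ge i_0$, then $\bar\imath=\hat\jmath$. Now (13), (15) and (16) give

$$\Pi(x)^{p/2}\le(1+o(1))\,\mathbf E_f\Big[\Big(\frac{|v_{\hat\jmath}(x)|}{\sigma_{\hat\jmath}}+|b_{\hat\jmath}(x)|+\eta\Big)^p;\ i_0\le\hat\jmath\le J\Big]+o(1). \tag{20}$$

*Step 3: the bias term.* For $i_0\le i<J$ put $K_i=\sigma_J(\sigma_J^2-\sigma_i^2)^{-1/2}\ge1$. Then $\lambda_{iJ}=2\pi K_i^2/s_J$ and $|\bar Z_{iJ}|=K_i|b_i-b_J|$. Wherever $|b_i|\ge2\eta$, we have

$$|\bar Z_{iJ}|\ge K_i\eta,\qquad |b_i|^p\le\frac{2^p|\bar Z_{iJ}|^{p+1}}{\eta K_i}.$$

Integrating (19) over $\eta\le H\le L^{1/4}/4$, we obtain

$$\int_{Q\setminus\Omega_1}|b_i|^p\,\mathbf 1\{|b_i|\ge2\eta\}\le\frac{C_\eta}{K_i}\Big(\sqrt{L\lambda_{iJ}}+L^{p+2}\lambda_{iJ}\Big)\le C_\eta\sqrt{L/s}.$$

For $i=J$ the integral vanishes. Average these bounds with the weights $\mathbf P_f(\hat\jmath=i)$ and apply Markov's inequality. Outside $\Omega_1$ and a set $\Omega_2$ of measure at most $C_\eta\sqrt{L/s}$,

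$$\mathbf E_f\big[|b_{\hat\jmath}(x)|^p;\ i_0\le\hat\jmath\le J\big]\le(2^p+1)\eta^p. \tag{21}$$

*Step 4: the stochastic term.* The index $\hat\jmath$ depends on the noise, but it cannot be correlated with it at many points. Put

$$\phi_i(x)=\mathbf E_f\big[|v_i(x)/\sigma_i|^p-c_p^{p/2};\ \hat\jmath=i\big].$$

The centred variables here are independent and identically distributed on each lattice of step $\pi/s_i$. Bessel's inequality gives $\sum_{l\in\mathbb Z}\phi_i^2(x+\pi l/s_i)\le C\,\mathbf P_f(\hat\jmath=i)$. Hence $\|\phi_i\|^2\le C\,\mathbf P_f(\hat\jmath=i)/s_i$, and

$$\Big\|\sum_{i=i_0}^J\phi_i\Big\|^2\le\frac{CJ}{s_{j_1}}\le\frac{CL^4}s .$$

So, outside a set $\Omega_3$ of measure at most $C_\eta L^4/s$,

$$\mathbf E_f\big[|v_{\hat\jmath}(x)/\sigma_{\hat\jmath}|^p;\ i_0\le\hat\jmath\le J\big]\le c_p^{p/2}+\eta^p. \tag{22}$$

Insert (21) and (22) in (20), using $(z+z')^p\le(1+\delta)z^p+C_\delta(z')^p$ for $z,z'\ge0$. Outside $\Omega_1\cup\Omega_2\cup\Omega_3$ we get

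$$\Pi(x)^{p/2}\le(1+\delta)c_p^{p/2}+C_\delta\eta^p+o(1).$$

This is less than $q^{p/2}$ if first $\delta$ and then $\eta$ are chosen small. □

### 4.3 Lower Bounds: Optimality Results

We now show that the bounds of Section 4.2 are sharp. Given $\tau_1,\dots,\tau_{k-1}>0$ and $S=\{m_1<\dots<m_n\}\subset\{1,\dots,k\}$, put

$$\tau(S)=\sum_{i=1}^{n-1}\ \max_{m_i\le m<m_{i+1}}\tau_m .$$

If $s(x_{m+1}-x_m)\asymp s^{\tau_m}$, then (3), applied to the points indexed by $S$, reads $\sum_S\Pi(x_m)\le(p+2\tau(S)+o(1))L$. No estimator can guarantee more than these inequalities do.

**Theorem 3** *Let the scale be RNP and satisfy (5), and let $\tilde f_h\in\mathcal F_p^0$. Fix $k\ge2$ and positive numbers $\tau_1,\dots,\tau_{k-1}$, $a_1,\dots,a_k$ such that*

$$\sum_{m\in S}a_m<p+2\tau(S)\qquad\text{for every non-empty }S\subset\{1,\dots,k\}. \tag{23}$$

*Then, for small $h$ and every $\alpha\in\mathcal K_h$, there are $f\in\mathcal A(\alpha)$ and points $0<x_1<\dots<x_k\le s^{\max_m\tau_m-1+o(1)}$ with*

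$$s(x_{m+1}-x_m)\asymp s^{\tau_m}\quad(m<k),\qquad \Pi(x_m)\ge a_mL\quad(m\le k).$$

**Theorem 4** *Let the scale be RNP and satisfy (5), and let $\tilde f_h\in\mathcal F_p^0$. Fix $0<a<p$, $\tau>0$ and $q>0$.*

(a) *If $|Q|=s^{\tau-1}$, then $\mathcal M(aL,Q)\ge s^{d(a,\tau)-1+o(1)}$.*

(b) *For $\alpha$, $\sigma$, $\kappa$ and $Q$ as in Theorem 2(b),*
$$\mathcal M(aL,Q)\ge h^{-\min\{\kappa/2,\;1-(a/p)^r\}+o(1)}.$$

(c) *If $|Q|=1$, then $\mathcal M(q,Q)\ge c\sqrt{L/s}$ for small $h$. If moreover $q<c_p$, then $\mathcal M(q,Q)\ge c$.*

Both proofs use the same family of functions. Fix $0<\vartheta<1$ and let $z_n=\pi n/(\vartheta s)$. For a finitely supported sequence $\theta$ put

$$f_\theta(z)=\sqrt\vartheta\,\sigma_h\sum_n\theta_n\,\frac{\sin(\vartheta sz-\pi n)}{\vartheta sz-\pi n}. \tag{24}$$

Then $f_\theta(z_n)=\sqrt\vartheta\,\sigma_h\theta_n$ and $\|f_\theta\|^2=\epsilon^2\sum\theta_n^2$. By Lemma 1(a),

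$$f_\theta\in\mathcal A(\alpha)\qquad\text{if}\qquad2\sum\theta_n^2\le B^{1-\vartheta^r}. \tag{25}$$

By (6), there are linear statistics $X_n$, independent $\mathcal N(\theta_n,1)$ under $f_\theta$, such that

$$\frac{d\mathbf P_{f_\theta}}{d\mathbf P_0}=\exp\sum_n\big(\theta_nX_n-\theta_n^2/2\big).$$

**Lemma 6** *Let $\theta$ be random, let $\bar{\mathbf P}$ be the resulting law of the data, and let $\Lambda=d\bar{\mathbf P}/d\mathbf P_0$. Suppose that $s\to\infty$ and $\bar{\mathbf P}(\Lambda>s^{p/2-\delta})\to0$ for a fixed $\delta>0$. Let $\tilde f_h\in\mathcal F_p^0$ and fix $0<\eta<1$. Then, for each non-random $x$, with prior probability $1-o(1)$ the price under $f_\theta$ satisfies*

$$\Pi(x)^{1/2}\ge(1-\eta)\big(|f_\theta(x)|/\sigma_h-\eta\big).$$

**Proof.** The event $A=\{|\tilde f_h(x)|>\eta\sigma_h\}$ has $\mathbf P_0(A)=O(s^{-p/2})$. Hence $\bar{\mathbf P}(A)\le s^{p/2-\delta}\mathbf P_0(A)+o(1)=o(1)$, and so $\mathbf P_{f_\theta}(A)\to0$ in prior probability. Outside $A$ the error is at least $|f_\theta(x)|-\eta\sigma_h$. □

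**Proof of Theorem 3.** Choose $a_m'>a_m$ which still satisfy (23). Then choose $\vartheta<1$ with $\vartheta a_m'>a_m$ for all $m$. Put $N_m=\lceil s^{\tau_m}\rceil$ and $N=\max_mN_m$.

Take $n_1$ uniform on $\{1,\dots,\lceil L\rceil N\}$, and take the gaps $n_{m+1}-n_m$ uniform on $\{N_m,\dots,2N_m-1\}$, all independently. Let $\theta_{n_m}=\mu_m:=\sqrt{a_m'L}$, and let the other coordinates of $\theta$ vanish. By (5) and (25), $f_\theta\in\mathcal A(\alpha)$.

Fix $m$ and condition on $n_m=n$, where $2kN<n\le\lceil L\rceil N$. These values of $n$ have total probability $1-o(1)$. For each of them, the conditioning leaves the law of the gaps unchanged. The likelihood ratio of the conditional prior is

$$\Lambda=\mathbf E'\prod_{l=1}^k\exp\big(\mu_lX_{n_l'}-\mu_l^2/2\big),$$

where $(n_l')$ is an independent configuration with the same conditional law.

We first bound the probability that $(n_l')$ contains the true points indexed by a set $S=\{m_1<m_2<\cdots\}$. Consider a sum of consecutive gaps whose largest parameter is $N_l$. It is smaller than $2kN_l$, and its atoms have probability at most $1/N_l$. It therefore takes a given value $g$ with probability at most $2k/g$. Disjoint sums are independent, and $n_{m_{i+1}}-n_{m_i}\ge\max_{m_i\le l<m_{i+1}}N_l$. Summing over the increasing maps from $S$ to $\{1,\dots,k\}$ gives

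$$\mathbf P'\big(\{n_l:l\in S\}\subset\{n_1',\dots,n_k'\}\big)\le C_k\,s^{-\tau(S)}. \tag{26}$$

Given the true configuration and $X_{n_1},\dots,X_{n_k}$, the other statistics $X_n$ are independent standard normal, and their factors in $\Lambda$ have mean one. At the true points use $\mu X-\mu^2/2\le X^2/2$. By (26), the conditional mean of $\Lambda$ is at most

$$C_k\sum_{S\ni m}s^{-\tau(S)}\exp\Big(\frac12\sum_{l\in S}X_{n_l}^2\Big).$$

We have $X_{n_l}^2=a_l'L+O_P(\sqrt L)$. By (23) for the $a_l'$, there is $\delta>0$ such that the last display is at most $s^{p/2-2\delta}$ with probability $1-o(1)$. Markov's inequality now verifies the assumption of Lemma 6.

Applied at $x=z_n$ with small $\eta$, that lemma gives $\Pi(z_{n_m})\ge a_mL$ with prior probability $1-o(1)$. This holds for each of the $k$ values of $m$, so some $\theta$ satisfies all $k$ inequalities. Take $f=f_\theta$ and $x_m=z_{n_m}$. □

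**Proof of Theorem 4.** In (b), the case $\kappa=\infty$ follows from the case $\kappa=2$, so we may assume that $Q$ is bounded. Let $\mathcal I$ be the set of $n$ for which the $1/(\vartheta s)$-neighbourhood of $z_n$ lies in $Q$. Its cardinality is $M\asymp s|Q|$.

Let $\theta_n$, $n\in\mathcal I$, be independent, equal to each of $\pm\mu$ with probability $\rho/2$ and to zero otherwise. The other coordinates vanish. The parameters $\mu\ge1$ and $\rho\to0$ are chosen below. Conditionally on $\theta_n=\mu$, the likelihood ratio is

$$\Lambda=e^{\mu X_n-\mu^2/2}\Lambda',\qquad \Lambda'=\prod_{l\in\mathcal I\setminus\{n\}}(1+Y_l),\qquad Y_l=\rho\big(e^{-\mu^2/2}\cosh\mu X_l-1\big).$$

Under the conditional mixture $\bar{\mathbf P}$, the first factor is $\exp(\mu^2/2+O_P(\mu))$.

Let $|x-z_n|\le\eta/(\vartheta s)$. The $n$-th term of the sum in (24) is at least $(1-\eta)\mu$. The squares of the sinc functions in (24) add up to one, so the remaining terms have a sum with mean zero and variance at most $\rho\mu^2$. Thus

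$$f_\theta(x)\ge(1-2\eta)\sqrt\vartheta\,\mu\,\sigma_h$$

with conditional probability $1-o(1)$. Suppose that Lemma 6 applies. Given $\delta>0$, choose $\eta$ small, integrate over these disjoint neighbourhoods and use Fubini's theorem. With $\mathbf E$ denoting the prior mean, we obtain

$$\mathbf E\,\big|\{x\in Q:\Pi(x)\ge(1-\delta)\vartheta\mu^2\}\big|\ge c\,\rho M/s. \tag{27}$$

To control $\Lambda'$, note that $(\sqrt{1+Y}-1)^2\le\min(Y^2,|Y|)\le|Y|^\omega$ for $Y\ge-1$ and $1\le\omega\le2$. Also $\mathbf E_0|Y_l|^\omega\le2\rho^\omega e^{\omega(\omega-1)\mu^2/2}$. Suppose that

$$M\rho^\omega e^{\omega(\omega-1)\mu^2/2}\to0. \tag{28}$$

Then the Hellinger distance between the two product laws of $(X_l)_{l\ne n}$ tends to zero, and $\Lambda'\to1$ in $\bar{\mathbf P}$-probability. If in addition $\mu^2=a'L$ with $a'<p$, then Lemma 6 applies and (27) holds.

(a) Take $a<a'<p$, $\vartheta a'>a$, $\mu^2=a'L$ and $\rho M=s^{d'}$, where $d'<d(a',\tau)$. Negative $d'$ is allowed. For $\omega$ as in (18),

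$$d(a',\tau)=(\omega-1)\Big(\frac\tau\omega-\frac{a'}2\Big).$$

So the left side of (28) is $s^{\omega(d'-d(a',\tau))+o(1)}\to0$. By (5) and (25), every $f_\theta$ belongs to $\mathcal A(\alpha)$. Hence (27) gives $\mathcal M(aL,Q)\ge cs^{d'-1}$. Let $d'\uparrow d(a',\tau)$ and $a'\downarrow a$.

(b) Take $a/p<\vartheta<1$ and $a'<p$ with $\vartheta a'>a$. Put $\mu^2=a'L$ and $\rho M=h^{-d'}$, where

$$0<d'<\min(\kappa/2,\,1-\vartheta^r).$$

Since $s=h^{o(1)}$, condition (28) holds with $\omega=2$. Outside an event of prior probability at most $e^{-\rho M/3}$, there are at most $2\rho M$ non-zero coordinates, and then (25) holds. The excluded event contributes at most $|Q|e^{-\rho M/3}=o(1)$ to (27). Hence $\mathcal M(aL,Q)\ge h^{-d'+o(1)}$. Let $d'$ increase to its bound and let $\vartheta\downarrow a/p$.

(c) Take $\vartheta=1/2$, a fixed $\mu\ge1$ with $\mu^2>2q$, and $\rho^2=pL/(4M\cosh\mu^2)$. Then

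$$\bar{\mathbf E}\Lambda'=\mathbf E_0(\Lambda')^2\le\big(1+\rho^2(\cosh\mu^2-1)\big)^M\le s^{p/4}.$$

So $\Lambda=O_P(s^{p/4})$, and Lemma 6 applies. Every $f_\theta$ belongs to $\mathcal A(\alpha)$, and (27) gives $\mathcal M(q,Q)\ge c\sqrt{L/s}$.

For $q<c_p$, take instead independent $\theta_n\sim\mathcal N(0,R)$, $n\in\mathcal I$, with $R$ fixed. Then (25) holds with prior probability $1-o(1)$. For $x$ in the middle half of $Q$, the posterior law of $f_\theta(x)/\sigma_h$ is normal with variance $\vartheta R/(1+R)+o(1)$. Choose $\vartheta$ close to $1$, and $R$ and $H$ large. By Anderson's lemma, the Bayes risk for the loss $\min(|\cdot|,H)^p$ is then at least $q^{p/2}+\delta$ for some $\delta>0$. As this loss is bounded, $\Pi(x)\ge q$ with prior probability at least $\delta/H^p$. Integration over $x$ completes the proof. □

Theorems 2 and 4 give the table of the Introduction. Theorems 1 and 3 give the following extension of the constant $p$ from one point to several.

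**Corollary 1** *Let the scale be RNP and satisfy (5), and fix $k\ge2$. For an estimator put*

$$\Pi_k=\sup_{f\in\mathcal A(\alpha)}\ \sup_{x_1,\dots,x_k}\ \min_m\Pi(x_m),$$

*where the points lie in $[0,1]$ and are at least $L/s$ apart. Then every estimator in $\mathcal F_p^0$ satisfies*

$$\Pi_k\ge\Big(\min\Big\{p,\;2+\frac{p-2}k\Big\}+o(1)\Big)\log s,$$

*and equality holds for $f_h^*\in\mathcal F_p$.*

**Proof.** For the upper bound, apply Theorem 1 to one point and to all $k$ points, whose gaps are at most $1$. For the lower bound, apply Theorem 3 with all $\tau_m=\tau<1$ and all $a_m=a$. Condition (23) becomes $a<\min\{p,\,2\tau+(p-2\tau)/k\}$. Let $\tau\uparrow1$. □
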